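\documentclass{llncs}
\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\var}{\operatorname{var}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\andp}{\mathbin{\mathrm{AND}}}
\newcommand{\opt}{\mathbin{\mathrm{OPT}}}
\newcommand{\uni}{\mathbin{\mathrm{UNION}}}
\newcommand{\vc}{\mathbin{\mathrm{FILTER}}}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\mdif}{\smallsetminus}
\newcommand{\eval}{\textsc{Evaluation}}
\newcommand{\bit}{\mathit{bit}}
\newcommand{\lit}{\mathit{lit}}
\newcommand{\stp}{\mathit{end}}
\newcommand{\Test}{\mathit{Test}}

\begin{document}

\title{A Short Proof that SPARQL Pattern Evaluation is PSPACE-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
P\'erez, Arenas and Gutierrez proved that evaluating SPARQL graph
patterns built from AND, UNION, OPT and simple filters is
PSPACE-complete in combined complexity, and that the hardness does not
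need filters. We give a short proof of this theorem. Our reduction
spends one OPT and one join with a triple pattern on each quantifier of
a Boolean formula, and its correctness is a single identity between
sets of words. The dataset has two triples and, like the candidate
mapping, is fixed. A variant of the argument gives a direct proof of
the stronger theorem of Schmidt, Meier and Lausen, that the problem is
PSPACE-hard when OPT is the only operator.
\end{abstract}

\section{Introduction}

RDF represents data as a set of triples, and SPARQL is the standard
language for querying such data. At the center of a SPARQL query is a
graph pattern, assembled from triples with variables by the operators
AND, UNION, OPT and FILTER. P\'erez, Arenas and Gutierrez~\cite{PAG06}
gave these patterns a compositional semantics. They showed that it is
PSPACE-complete to decide whether a given mapping is a solution of a
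given pattern over a given dataset, even for patterns without FILTER.

The work lies in the lower bound. To encode a quantified Boolean
formula one needs negation, and without FILTER the only source of
negation is OPT. But $(P_1 \opt P_2)$ returns two kinds of solutions:
those of $P_1$ that have no partner in $P_2$, which a negation should
keep, and those that were merged with a partner, which it should
discard. The reduction of~\cite{PAG06} carries both kinds through a
deep nest of OPT operators and controls them with auxiliary variables.

We discard the second kind as soon as it appears. Write a truth
assignment as a word of bits followed by an end marker~$\#$. In our
patterns, OPT produces unmatched words of length $i$ and matched words
with a bit in position $i+1$. Joining with one triple pattern that says
``position $i+1$ holds $\#$'' deletes the matched words and puts the
end marker on the others. The result has the same shape as the input,
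one letter shorter, so the step can be repeated.

\paragraph{Contributions}
The two completeness theorems below are known. What this paper
contributes is their proofs:
\begin{itemize}
\item A proof of the theorem of~\cite{PAG06}, including hardness for
FILTER-free patterns over a fixed dataset. One rule handles both
quantifiers, and the only variable beyond those of the formula holds
the first end marker. The solutions at each level are computed exactly,
so one induction gives both directions of the reduction.

\item A direct proof of hardness for patterns that use only
OPT~\cite{SML10}, over the same dataset and without passing through
intermediate fragments.
\end{itemize}
The only result that we use without proof is the PSPACE-completeness of
quantified Boolean formulas (QBF).

\subsection{Related Work}

\paragraph{Works on the complexity of graph patterns.}
For a formula with $n$ quantifiers, the reduction in~\cite{PAG06} has
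one family of blocks for universal quantifiers, another for existential
ones, and $n+2$ auxiliary variables. One direction of its correctness
is proved by unfolding the pattern into a binary tree of compatible
mappings, and the other is stated to be similar. The journal
version~\cite{PAG09} also shows hardness for AND, FILTER and OPT.
Schmidt, Meier and Lausen~\cite{SML10} start from the quantifier
encoding of~\cite{PAG06} and treat in turn the fragments with AND,
FILTER and OPT, with AND and OPT, and with OPT alone.

We keep three ideas from~\cite{PAG06}: a clause is a UNION of triple
patterns, the left operand of an OPT lists all assignments to a prefix
of the variables, and unwanted solutions are blocked by a clash of
values. Our change is to put the clash on the quantified variable
itself, using a third value, directly after the OPT that eliminates
it. This is what removes the auxiliary variables, the second family of
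blocks and the tree of mappings. The idea of letting OPT stand in for
AND, used in Section~\ref{sec-opt}, is from~\cite{SML10}. Our upper
bound is the usual recursive evaluation (compare~\cite{PAG09}), and is
included for completeness.

\paragraph{Works on negation in SPARQL.}
It is folklore that OPT followed by a filter $\neg\mathrm{bound}(?X)$
expresses negation. Angles and Gutierrez~\cite{AG08} use such encodings
to compare SPARQL with relational algebra, and Kontchakov and
Kostylev~\cite{KK16} study which non-monotone operators can express
each other. Kr\"otzsch's lectures~\cite{K18} reduce QBF to
SPARQL~1.1, a richer language in which negation is a primitive. When
negation is available, it is standard to rewrite $\forall$ as
$\neg\exists\neg$ and translate one quantifier at a time. We follow
that plan, and our end marker is a FILTER-free counterpart of the
folklore idiom.

\paragraph{Organization of the paper}
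Section~\ref{sec-sem} recalls the language and fixes our dataset.
Section~\ref{sec-main} states the main theorem and gives the reduction.
Section~\ref{sec-opt} treats patterns with OPT only, and
Section~\ref{sec-concl} concludes. Full proofs are in
Appendix~\ref{app}.

\section{Syntax and Semantics of Graph Patterns}\label{sec-sem}

We use the language and the set semantics of~\cite{PAG06}. The set $T$
of terms is the disjoint union of infinite sets $I$ of IRIs, $B$ of
blank nodes and $L$ of literals, and $V$ is an infinite set of
variables disjoint from $T$. A \emph{dataset} is a finite subset of
$(I\cup B)\times I\times T$.

\subsection{Syntax}

A \emph{triple pattern} is an element of
$(T\cup V)\times(I\cup V)\times(T\cup V)$. \emph{Graph patterns} are
generated from triple patterns by forming $(P_1\andp P_2)$,
$(P_1\uni P_2)$, $(P_1\opt P_2)$ and $(P_1\vc R)$. Here $R$ is a
Boolean combination of atoms $\mathrm{bound}(?X)$, $?X=c$ and
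$?X={?Y}$, where $c\in I\cup L$ and the variables occur in $P_1$. We
write $\var(P)$ for the set of variables of $P$. Chains of operators
without parentheses associate to the left.

\subsection{Semantics}

A \emph{mapping} is a partial function $\mu$ from $V$ to $T$, with
domain $\dom(\mu)$. Two mappings are \emph{compatible} if they agree
wherever both are defined. For sets of mappings $\Omega_1$ and
$\Omega_2$, let
\begin{align*}
\Omega_1\bowtie\Omega_2 &= \{\mu_1\cup\mu_2 \mid \mu_1\in\Omega_1
  \text{ is compatible with } \mu_2\in\Omega_2\},\\
\Omega_1\mdif\Omega_2 &= \{\mu_1\in\Omega_1 \mid \mu_1
  \text{ is compatible with no member of } \Omega_2\}.
\end{align*}
A mapping $\mu$ satisfies $\mathrm{bound}(?X)$ if $?X\in\dom(\mu)$. It
satisfies an equality if it binds the variables involved and the two
sides have the same value. The relation $\mu\models R$ extends this by
the two-valued Boolean connectives.

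\begin{definition}\label{def-sem}
The set $\sem{P}_D$ of \emph{solutions} of a pattern $P$ over a dataset
$D$ is given by the following rules, where $t$ is a triple pattern:
\begin{align*}
\sem{t}_D &= \{\mu \mid \dom(\mu)=\var(t),\ \mu(t)\in D\},\\
\sem{P_1\andp P_2}_D &= \sem{P_1}_D\bowtie\sem{P_2}_D,\\
\sem{P_1\uni P_2}_D &= \sem{P_1}_D\cup\sem{P_2}_D,\\
\sem{P_1\opt P_2}_D &= (\sem{P_1}_D\bowtie\sem{P_2}_D)\cup
                       (\sem{P_1}_D\mdif\sem{P_2}_D),\\
\sem{P_1\vc R}_D &= \{\mu\in\sem{P_1}_D \mid \mu\models R\}.
\end{align*}
\end{definition}

\subsection{Words as mappings}\label{sec-words}

Let $0$, $1$ and $\#$ be distinct IRIs. Both reductions use the dataset
\[
D_0=\{(0,\#,0),\ (1,\#,1)\},
\]
and we abbreviate $\sem{P}_{D_0}$ to $\sem{P}$. (Having no blank nodes,
$D_0$ is lean, as~\cite{PAG06} requires of datasets.) We name the
following triple patterns, in which $?X_i$ stands for the propositional
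variable $x_i$:
\[
\begin{array}{r@{\ =\ }l@{\quad}|@{\quad}l}
\multicolumn{2}{c|@{\quad}}{\text{pattern}} & \text{solutions over } D_0\\
\hline
\bit_i & (?X_i,\#,?X_i) & \{?X_i\to0\},\ \{?X_i\to1\}\\
\lit(x_i) & (1,\#,?X_i) & \{?X_i\to1\}\\
\lit(\neg x_i) & (0,\#,?X_i) & \{?X_i\to0\}\\
\stp_i & (0,?X_i,0) & \{?X_i\to\#\}
\end{array}
\]
We identify a word $a_1\cdots a_k$ over $\{0,1,\#\}$ with the mapping
$\{?X_1\to a_1,\dots,?X_k\to a_k\}$, so the empty word $\varepsilon$
is the empty mapping. Two words are compatible exactly when one is a
prefix of the other, and their union as mappings is then the longer
one. For a set $W$ of words, $W\#$ denotes $\{w\#\mid w\in W\}$.
Finally, for $i\ge0$ we put
\[
U_i=(0,\#,0)\andp\bit_1\andp\cdots\andp\bit_i,
\qquad\text{so that}\quad \sem{U_i}=\{0,1\}^i.
\]

\section{Complexity of Evaluating Graph Patterns}\label{sec-main}

The decision problem \eval\ is the following:
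\begin{center}
\begin{tabular}{lcl}
INPUT &:& A triple $(D,P,\mu)$ of a dataset, a pattern and a mapping.\\
QUESTION &:& Does $\mu$ belong to $\sem{P}_D$?
\end{tabular}
\end{center}

\begin{theorem}\label{thm-main}
\eval\ is PSPACE-complete. It is PSPACE-hard already for patterns
without {\rm FILTER}, with the dataset fixed to $D_0$ and the mapping
fixed to $\{?X_1\to\#\}$.
\end{theorem}

We reduce from QBF. It is PSPACE-complete, under polynomial-time
many-one reductions, to decide the truth of a sentence
\[
\varphi=\forall x_1\exists x_2\cdots\forall x_{n-1}\exists x_n\,\psi,
\]
where $n\geq 2$ is even and $\psi=C_1\wedge\dots\wedge C_m$ is a
conjunction of nonempty clauses~\cite{SM73,GJ79}. (Any quantifier
prefix takes this shape after adding unused variables.) Since
$\forall x\exists y$ means the same as $\neg\exists x\neg\exists y$,
the sentence $\varphi$ is equivalent to
$\neg\exists x_1\neg\exists x_2\cdots\neg\exists x_n\,\psi$.

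Let $W_i\subseteq\{0,1\}^i$ be the set of assignments to
$x_1,\dots,x_i$ that satisfy
$\neg\exists x_{i+1}\cdots\neg\exists x_n\,\psi$. Then $W_n$ is the set
of models of $\psi$,
\begin{equation}\label{eq-W}
W_i=\{w\in\{0,1\}^i \mid w0\notin W_{i+1}\text{ and }w1\notin W_{i+1}\}
\qquad(0\le i<n),
\end{equation}
and $\varphi$ is true if and only if $\varepsilon\in W_0$.

Let $K_j$ be the UNION of the patterns $\lit(\ell)$ over the literals
$\ell$ of $C_j$. The reduction is
\begin{align*}
P_n &= U_n\andp K_1\andp\cdots\andp K_m\andp\stp_{n+1},\\
P_i &= (U_i\opt P_{i+1})\andp\stp_{i+1}\qquad(0\le i<n).
\end{align*}
Its correctness is the case $i=0$ of the next identity.

\begin{proposition}\label{prop-main}
$\sem{P_i}=W_i\#$ for $0\le i\le n$.
\end{proposition}

\begin{example}
The table follows the evaluation for two sentences
$\forall x_1\exists x_2\,\psi$. The first is true and the second is
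false.
\[
\begin{array}{l|c|c}
 & \ \psi=(x_1\vee x_2)\wedge(\neg x_1\vee\neg x_2)\ &\ \psi=x_1\wedge x_2\\
\hline
\sem{P_2} & \{01\#,\ 10\#\} & \{11\#\}\\
\sem{U_1\opt P_2}\ & \{01\#,\ 10\#\} & \{11\#,\ 0\}\\
\sem{P_1} & \emptyset & \{0\#\}\\
\sem{U_0\opt P_1} & \{\varepsilon\} & \{0\#\}\\
\sem{P_0} & \{\#\} & \emptyset
\end{array}
\]
\end{example}

\section{On Patterns with OPT as the Only Operator}\label{sec-opt}

This section is not needed for Theorem~\ref{thm-main}. It shows that
the same idea yields the strengthening due to Schmidt, Meier and
Lausen~\cite{SML10}.

\begin{theorem}\label{thm-opt}
\eval\ is PSPACE-complete for patterns built from triple patterns by
{\rm OPT} alone, even with the dataset fixed to $D_0$ and the mapping
fixed to $\{?X_2\to\#\}$.
\end{theorem}

We move each end marker into the left operand of the next enclosing
OPT, and we describe each clause by the assignment that falsifies it.
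After deleting tautological clauses and repeated literals, we may
assume that no clause mentions a variable twice. For
$C_j=\ell_1\vee\dots\vee\ell_k$, with $\bar\ell$ the literal opposite
to $\ell$, define
\begin{align*}
F_j &= \bit_{n+1}\opt\lit(\bar\ell_1)\opt\cdots\opt\lit(\bar\ell_k),\\
G_i &= \stp_{i+2}\opt\bit_1\opt\cdots\opt\bit_i &&(0\le i\le n),\\
Q_n &= G_n\opt F_1\opt\cdots\opt F_m,\\
Q_i &= G_i\opt Q_{i+1} &&(0\le i<n).
\end{align*}
For $w\in\{0,1\}^i$, let $\widehat w=w\cup\{?X_{i+2}\to\#\}$. This
mapping leaves $?X_{i+1}$ unbound.

\begin{proposition}\label{prop-opt}
For $0\le i\le n$ we have
$\sem{Q_i}=\{\widehat w\mid w\in W_i\}\cup J_i$ for some set $J_i$ of
mappings that all send $?X_{i+1}$ to $0$ or $1$.
\end{proposition}

\section{Conclusions}\label{sec-concl}

A join accepts an unbound variable and rejects a variable bound to a
different value. A join with an end marker can therefore separate the
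two kinds of solutions of an OPT, and on sets of words the two
operators together compute $\neg\exists x$. Repeating this step gives
the PSPACE lower bound for FILTER-free patterns. Delaying the marker by
one level, and encoding clauses by their falsifying assignments, gives
it for OPT alone.

\appendix

\section{Proofs}\label{app}

\subsection{Proof of Proposition~\ref{prop-main}}

We use downward induction on $i$. Joining a subset of $\{0,1\}^n$ with
$\sem{K_j}$ binds no new variable and keeps exactly the words that
satisfy some literal of $C_j$. The last join in $P_n$ appends $\#$.
Hence $\sem{P_n}=W_n\#$.

Let $i<n$ and assume $\sem{P_{i+1}}=W_{i+1}\#$. Every word of
$W_{i+1}\#$ has a prefix in $\sem{U_i}=\{0,1\}^i$. By~(\ref{eq-W}), the
words of $\{0,1\}^i$ that do not occur as such a prefix form $W_i$.
Thus the join of the two sets is $W_{i+1}\#$, their difference is
$W_i$, and
\[
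\sem{U_i\opt P_{i+1}}=W_{i+1}\#\ \cup\ W_i .
\]
The only solution of $\stp_{i+1}$ is $\{?X_{i+1}\to\#\}$. It is
incompatible with the words of $W_{i+1}\#$, which have a bit in
position $i+1$, and it extends each $w\in W_i$ to $w\#$. Therefore
$\sem{P_i}=W_i\#$. \qed

\subsection{Proof of Theorem~\ref{thm-main}}

\paragraph{Hardness.}
By Proposition~\ref{prop-main}, the one-letter word $\#$, which is the
mapping $\{?X_1\to\#\}$, lies in $\sem{P_0}$ if and only if
$\varepsilon\in W_0$, that is, if and only if $\varphi$ is true. The
pattern $P_0$ has no FILTER. Since $P_{i+1}$ occurs once in $P_i$, it
contains $O(n^2+|\psi|)$ triple patterns and can be written down in
polynomial time.

\paragraph{Membership.}
Given $(D,P,\mu)$, let $M$ be the set of partial functions from
$\var(P)$ to the terms occurring in $D$. Its elements have polynomial
size and can be enumerated in polynomial space. All solutions of
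subpatterns of $P$ lie in $M$, so we reject if $\mu\notin M$. Otherwise
we call $\Test(P,\mu)$, where $\Test(Q,\nu)$ accepts in exactly the
following cases:
\begin{enumerate}
\item $Q$ is a triple pattern, $\dom(\nu)=\var(Q)$ and $\nu(Q)\in D$.
\item $Q=(Q'\uni Q'')$, and $\Test(Q',\nu)$ or $\Test(Q'',\nu)$ accepts.
\item $Q=(Q'\vc R)$, $\nu\models R$, and $\Test(Q',\nu)$ accepts.
\item $Q=(Q'\andp Q'')$ or $Q=(Q'\opt Q'')$, and there are compatible
$\nu',\nu''\in M$ with union $\nu$ such that $\Test(Q',\nu')$ and
$\Test(Q'',\nu'')$ accept.
\item $Q=(Q'\opt Q'')$, $\Test(Q',\nu)$ accepts, and $\Test(Q'',\nu'')$
rejects for every $\nu''\in M$ compatible with $\nu$.
\end{enumerate}
These cases restate Definition~\ref{def-sem}, so $\Test(Q,\nu)$ accepts
if and only if $\nu\in\sem{Q}_D$. The last two are checked by looping
over $M$ and reusing space. Each call stores a constant number of
mappings and the recursion has depth at most $|P|$, so the total space
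is polynomial. \qed

\subsection{Proof of Proposition~\ref{prop-opt}}

Within $F_j$ and within $G_i$, the triple patterns have pairwise
distinct variables and each has a solution. All the differences are
therefore empty, and each OPT there acts as AND. Hence
$\sem{G_i}=\{\widehat w\mid w\in\{0,1\}^i\}$, and $\sem{F_j}$ consists
of the falsifying assignment to the variables of $C_j$, extended by
either bit for $?X_{n+1}$. We again use downward induction on $i$.

For $w\in\{0,1\}^n$, the mapping $\widehat w$ is compatible with a
solution of $F_j$ exactly when $w$ falsifies $C_j$. So the step
``$\mathrm{OPT}\ F_j$'' keeps $\widehat w$ if $w$ satisfies $C_j$, and
otherwise replaces it by mappings that send $?X_{n+1}$ to a bit. Later
steps only keep or extend such mappings. Applying all $m$ steps to
$\sem{G_n}$ gives the claim for $i=n$.

Let $i<n$, assume the claim for $i+1$, and take $w\in\{0,1\}^i$. Since
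$\widehat w$ sends $?X_{i+2}$ to $\#$, it is incompatible with every
member of $J_{i+1}$. For $v\in W_{i+1}$, the variables common to
$\widehat w$ and $\widehat v$ are $?X_1,\dots,?X_i$, so the two are
compatible exactly when $v\in\{w0,w1\}$. By~(\ref{eq-W}),
\[
\sem{G_i}\mdif\sem{Q_{i+1}}=\{\widehat w\mid w\in W_i\}.
\]
Each member of $J_i:=\sem{G_i}\bowtie\sem{Q_{i+1}}$ extends some
$\widehat v$ with $v\in W_{i+1}$, and so sends $?X_{i+1}$ to a bit.
\qed

\subsection{Proof of Theorem~\ref{thm-opt}}

The mapping $\widehat\varepsilon=\{?X_2\to\#\}$ leaves $?X_1$ unbound,
so it is not in $J_0$. By Proposition~\ref{prop-opt}, it lies in
$\sem{Q_0}$ if and only if $\varepsilon\in W_0$, that is, if and only
if $\varphi$ is true. The pattern $Q_0$ uses only OPT, contains
$O(n^2+|\psi|)$ triple patterns, and can be written down in polynomial
time. Membership in PSPACE follows from Theorem~\ref{thm-main}. \qed

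\end{document}
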